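\documentclass{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{lemma}{Lemma}

\newcommand{\prob}[1]{\textsc{#1}\xspace}
\newcommand{\opt}{\textnormal{\textsc{opt}}}
\newcommand{\algo}{\textnormal{\textsc{alg}}}
\newcommand{\lp}{\textnormal{\textsc{lp}}}
\newcommand{\den}{\operatorname{den}}
\newcommand{\Ex}{\mathbb{E}}

\title{On the Approximability of the Extended TSP Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study \prob{Ext-TSP}, a model of code layout. The task is to order the $n$ vertices of an edge-weighted graph so as to maximize the total weight of the edges, each discounted by a non-increasing function of its length that vanishes beyond a window of $k$ positions. For general graphs, Mestre, Pupyrev and Umboh gave a $(k+1)$-approximation in polynomial time and a $(2+\epsilon)$-approximation in $n^{O(k/\epsilon)}$ time.

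For every integer $r\ge 1$ we give a deterministic algorithm with ratio $\max\{2-\Omega(1/k^2),\,k/r\}$ and running time $2^{O(r^2)}n^{O(r)}$. Hence, for every fixed $\epsilon>0$, the ratio $\max\{2,\epsilon k\}$ is achievable in polynomial time independent of $k$, and for every fixed $k$ a ratio strictly below $2$ is achievable in polynomial time.

Both terms are essentially best possible. For every sufficiently large fixed $k$, the ratio $2-k^{-\Omega(1)}$ is NP-hard, even for the linear discount used in practice. Under the Strongish Planted Clique Hypothesis, the ratio $k/r$ cannot be achieved in $g(k)n^{o(r)}$ time when $r=r(k)\to\infty$. In particular, under this hypothesis there is no polynomial time $o(k)$-approximation.
\end{abstract}

\section{Introduction}

The speed of a compiled program depends on where its basic blocks are placed in memory, because a jump to a nearby address is less likely to miss the instruction cache than a jump to a distant one. A profile-guided optimizer records how often each jump is taken and then moves the endpoints of frequent jumps close together. Newell and Pupyrev~\cite{NP20} modeled this task as the Extended TSP problem (\prob{Ext-TSP}).

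In their model the blocks are the vertices of a graph and the jump frequencies are edge weights. Once the vertices are ordered, an edge whose endpoints are $i$ positions apart earns an $f(i)$ fraction of its weight. The discount $f$ is non-increasing, starts at $f(1)=1$, and is zero beyond a \emph{window} of $k$ positions.

Mestre, Pupyrev and Umboh~\cite{MPU21} proved the first approximation guarantees for the problem. On general graphs they obtained the ratio $k+\frac{k}{k+1}$ in polynomial time from cycle covers, and the ratio $2+\epsilon$ in $n^{O(k/\epsilon)}$ time from local search. Their only inapproximability result was APX-hardness, and they asked whether a constant ratio is possible in polynomial time independent of $k$. We know of no later improvement to these bounds for $k\ge2$. In this paper we improve both ratios for every $k\ge 2$ and give lower bounds that match ours asymptotically.

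\subsection{Our results}

Our main result (Theorem~\ref{thm:main}) is a deterministic algorithm that, for any integer $r\ge1$, any weighted graph and any discount function, achieves the ratio
\[
 \max\left\{2-\frac{\alpha}{k^2},\ \frac kr\right\}
 \qquad\text{in time}\qquad 2^{O(r^2)}n^{O(r)},
\]
where $\alpha>0$ is a small absolute constant. With $r=\lceil1/\epsilon\rceil$, this lowers the polynomial time ratio from about $k+1$ to $\max\{2,\epsilon k\}$ for every fixed $\epsilon>0$. The core of the result is a $(2-\alpha/k^2)$-approximation that runs in $2^{O(k^2)}n^{k+O(1)}$ time (Theorem~\ref{thm:below2}).

We prove two lower bounds. Both hold for the step discount and for the linear discount of Newell and Pupyrev. First, there is a constant $\beta>0$ such that the ratio $2-k^{-\beta}$ is NP-hard for every sufficiently large fixed $k$ (Theorem~\ref{thm:np}). So, unless $\mathrm P=\mathrm{NP}$, the best polynomial time ratio for a large fixed window is $2-k^{-\Theta(1)}$.

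Second, under the Strongish Planted Clique Hypothesis, the exponent $O(r)$ cannot be reduced to $o(r)$ for any $r=r(k)\to\infty$, and so $\epsilon k$ cannot be improved to $o(k)$ in polynomial time (Theorem~\ref{thm:input}). This gives a conditional negative answer to the question of~\cite{MPU21}. The same theorem gives a negative answer under a worst-case assumption, the randomized Almost-Exponential Time Hypothesis.

\subsection{Related work}

The closest work is~\cite{MPU21}, which also gives an exact algorithm for trees and approximation schemes for planar and bounded-treewidth graphs. For the compiler literature we refer to~\cite{NP20}. When $k=1$ the problem is the path version of \prob{Max TSP}. Better ratios are known there (see~\cite{DMPR17,MPU21}), and we claim no improvement in that case.

Cutting an ordering into pieces, as is done in~\cite{MPU21}, relates \prob{Ext-TSP} to partitioning a graph into small dense parts. Chuzhoy, Dalirrooyfard, Grinberg and Tan~\cite{CDGT23} study such a problem under the name \prob{Dense $k$-Coloring}. They reduce it to \prob{Densest $k$-Subgraph} through a configuration LP, and they give a quasi-polynomial reduction in the other direction that replicates one dense subgraph many times. Our Lemma~\ref{lem:overlay} serves the same purpose as the latter reduction, with polynomial size and constant loss. We combine it with the lower bounds of Manurangsi~\cite{Man26} and of Manurangsi, Rubinstein and Schramm~\cite{MRS21}.

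Correlated rounding of a configuration LP, in the style of Kleinberg and Tardos~\cite{KT02}, gives a $2$-approximation for welfare maximization with graph valuations~\cite{ABDR12}. We round with shared exponential clocks, a known device~\cite{BNS13}; the formula we use for the probability that two choices agree appears, for example, in~\cite{AS19}. To get below $2$ we add a tapered LP and a step that thins its solution. The thinning moves along lines until a coordinate vanishes, as pipage rounding does~\cite{AS04}. We solve the LP with color coding~\cite{AYZ95}.

Our NP-hardness proof starts from Feige's construction for \prob{Max Coverage}~\cite{Fei98}. The idea of using its entire coverage curve comes from Feige, Lov\'asz and Tetali~\cite{FLT04}. We also need the sets to be small and nearly disjoint, so we give the construction in full.

\section{Problem definition and hardness}

An instance consists of an undirected graph $G=(V,E)$ on $n$ vertices, positive rational weights $w$, and a non-increasing rational discount function $f$ with $f(1)=1$ and $f(i)=0$ for $i>k$. A solution is a bijection $d:V\to[n]$, where $[n]=\{1,\dots,n\}$, and its value is
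\[
 \sum_{uv\in E} f(|d_u-d_v|)\,w(uv).
\]
Directed instances reduce to undirected ones by merging opposite arcs. We write $\opt$ for the maximum value. Following~\cite{MPU21}, an edge is \emph{realized} if its endpoints are at most $k$ positions apart. Running times omit a factor polynomial in the encoding length of the numbers.

The \emph{step discount} has $f(i)=1$ for $i\le k$. The \emph{linear discount} has $f(i)=1-i/k$ for $1<i\le k$. Both satisfy
\begin{equation}\label{eq:broad}
 f(i)\ge 1-i/k\qquad\text{for all } i\ge1 .
\end{equation}

\subsection{Fixed windows}

We reduce from \prob{Label Cover}. An instance is a biregular bipartite graph with sides $X,Y$ and degrees $\Delta_X,\Delta_Y$, alphabets $\Sigma_X,\Sigma_Y$, and a map $\pi_{xy}:\Sigma_X\to\Sigma_Y$ for each edge. A labeling satisfies the edge $xy$ if $\pi_{xy}$ sends the label of $x$ to the label of $y$. We use the following standard consequence of parallel repetition~\cite{Raz98} applied to 3SAT-5~\cite{Fei98}. For every fixed $\eta\in(0,1/2]$, it is NP-hard to distinguish satisfiable instances from those in which no labeling satisfies more than an $\eta$ fraction of the edges. This holds even when the degrees and alphabet sizes are at most $\eta^{-O(1)}$, with an absolute constant in the exponent.

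\begin{theorem}\label{thm:np}
There are constants $\beta>0$ and $k_0$ such that, for every fixed $k\ge k_0$ and every discount function with window $k$ that satisfies~\eqref{eq:broad}, it is NP-hard to approximate \prob{Ext-TSP} within $2-k^{-\beta}$, even with unit weights.
\end{theorem}

\begin{proof}
Let $q=\lfloor k^{2\beta}\rfloor$ and take a \prob{Label Cover} instance with $\eta=q^{-7}$. Put
\[
 D=q|\Sigma_X|,\qquad B=8q^5D^3,\qquad \mu=\frac1{\Delta_YqB},\qquad \zeta=\frac\mu B .
\]
We build a set system and then turn each of its sets into a clique.

For $y\in Y$, consider the experiment that makes the following choices, uniformly and independently: vertices $x_1,\dots,x_q$ in the neighborhood $\Gamma(y)$ of $y$, a function $z:\Sigma_Y\to[q]$, and a function $b:\Gamma(y)\times\Sigma_X\times[q]\to[B]$. For each index $(x,a,i,j)\in\Gamma(y)\times\Sigma_X\times[q]\times[B]$ define the event
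\[
 x_i=x,\qquad z(\pi_{xy}(a))=i,\qquad b(x,a,i)=j .
\]
There are $H=\Delta_YDB$ events, each of probability $\mu$. An outcome lies in at most $D$ of them, since $(a,i)$ determines $x$ and $j$. Two distinct events occur together with probability at most $\mu/B$, since they are either disjoint or involve different entries of $b$.

Let $s=\lfloor k/(q\Delta_X\mu)\rfloor$ and $\lambda=\Delta_X\mu s$. The quantities $\Delta_X$, $H$ and $1/\zeta$ are all $q^{O(1)}$. So if $\beta$ is small enough and $k_0$ is large enough, then
\[
 s\ge H/\zeta^2\qquad\text{and}\qquad q\le \frac{k}{2q}\le\lambda\le \frac kq .
\]
By Hoeffding's inequality and a union bound, there is a list $U_y$ of $s$ outcomes in which each of the at most $2^H$ unions of events has frequency within $\zeta$ of its probability. Since $k$ is fixed, exhaustive search finds such a list in constant time. By inclusion--exclusion, the intersection of two distinct events has frequency at most $\mu/B+3\zeta=4\mu/B$.

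Let $V$ be the disjoint union of the lists $U_y$. For $(x,a,i,j)\in X\times\Sigma_X\times[q]\times[B]$, the set $P(x,a,i,j)$ consists of the entries that lie in the event with this index, taken over all neighbors $y$ of $x$. We have shown the following:
\begin{itemize}
 \item every element lies in at most $D$ sets;
 \item every set has size between $(1-1/B)\lambda$ and $(1+1/B)\lambda$;
 \item two distinct sets share at most $4\lambda/B$ elements.
\end{itemize}
Put $M=n/\lambda$. Since $n=s|Y|$ and $\Delta_Y|Y|=\Delta_X|X|$, we have $M=qB|X|$. The graph $G$ joins two elements by a unit-weight edge if some set contains both.

Suppose first that some labeling $(a_x),(a_y)$ satisfies every edge. Then the sets $P(x,a_x,i,j)$ partition $V$: an entry of $U_y$ lies exactly in the one with $i=z(a_y)$, $x=x_i$ and $j=b(x,a_x,i)$. Lay out these sets one after another. Each has at most $2k/q$ elements, so~\eqref{eq:broad} gives
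\begin{equation}\label{eq:yes}
 \opt\ge\Big(1-\frac2q\Big)\frac n2\Big(\big(1-\tfrac1B\big)\lambda-1\Big)
 \ge\Big(\frac12-O(1/q)\Big)n\lambda .
\end{equation}

From now on, suppose that no labeling satisfies more than an $\eta$ fraction of the edges.

\begin{claim}\label{cl:cover}
For $t\ge0$, any family of $tM$ sets covers at most $(1-e^{-t}+4/q)\,n$ elements.
\end{claim}

To prove the claim, pick $y$ uniformly and run its experiment. We may regard $b$ as the restriction of a uniformly random function on $X\times\Sigma_X\times[q]$. Let $A(x,i)$ be the set of labels $a$ for which $P(x,a,i,b(x,a,i))$ is in the family, and let $S=\sum_i|A(x_i,i)|$. Each $x_i$ is uniform on $X$, so $\Ex[S]=tM/(B|X|)=tq$.

Say that $i\ne i'$ \emph{collide} if $\pi_{x_iy}(A(x_i,i))$ and $\pi_{x_{i'}y}(A(x_{i'},i'))$ intersect. Fix $b$, $i$ and $i'$, and consider the following random labeling. Each $x$ takes a random label from $A(x,i)$. Each $y$ picks a random neighbor $x'$ and takes the image under $\pi_{x'y}$ of a random label from $A(x',i')$. Empty sets give arbitrary labels. The expected fraction of satisfied edges is at least $q^{-4}$ times the probability that $i,i'$ collide and $S\le q^2$. Hence the probability that $S\le q^2$ and some pair collides is at most $q^6\eta=1/q$.

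If no pair collides, then the outcome avoids all events of the family with probability at least $(1-1/q)^S$ over the choice of $z$. If $S>q^2$, then $(1-1/q)^S\le e^{-q}\le1/q$. By Jensen's inequality, the outcome therefore avoids the family with probability at least
\[
 \Ex\big[(1-1/q)^S\big]-\frac2q\ \ge\ (1-1/q)^{tq}-\frac2q\ \ge\ e^{-t}-\frac3q .
\]
The last step uses $(1-1/q)^{tq}\ge e^{-t}(1-\frac t{q-1})$ and $te^{-t}\le1/e$. Passing from the experiments to the lists $U_y$ changes the covered fraction by at most $\zeta\le1/q$. This proves Claim~\ref{cl:cover}.

\begin{claim}\label{cl:squares}
If the subsets $C_P\subseteq P$, one for each set $P$, are pairwise disjoint, then $\sum_P|C_P|^2\le(\frac12+\frac{16}q)\,n\lambda$.
\end{claim}

Let $\xi_P=|C_P|/\lambda\le2$, and write $u_+=\max\{u,0\}$. For $\theta>0$, apply Claim~\ref{cl:cover} to the sets with $\xi_P>\theta$. This gives
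\[
 \sum_P(\xi_P-\theta)_+\le M\Big(\frac4q+\max_{t\ge0}\,(1-e^{-t}-\theta t)\Big).
\]
The maximum is $1-\theta+\theta\ln\theta$ for $\theta\le1$ and zero for $\theta\ge1$, so its integral over $\theta$ is $1/4$. Thus
\[
 \sum_P\xi_P^2=2\int_0^2\sum_P(\xi_P-\theta)_+\,d\theta\le M\Big(\frac12+\frac{16}q\Big),
\]
which proves Claim~\ref{cl:squares}.

Now cut an optimal ordering after every $qk$ positions, starting at a uniformly random offset. A realized edge is cut with probability at most $1/q$. So there is a partition of $V$ into blocks $Z$ of size at most $qk\le2q^2\lambda$ with
\[
 \Big(1-\frac1q\Big)\opt\le\frac12\sum_Z\sum_P|P\cap Z|^2 .
\]
Call $P$ \emph{heavy} for $Z$ if $|P\cap Z|\ge\lambda/(qD)$. Since $\sum_{Z,P}|P\cap Z|\le Dn$, the pairs that are not heavy contribute at most $n\lambda/q$ to the double sum.

At most $2q^3D^2$ sets are heavy for a block $Z$. For each such set $P$, delete from $P\cap Z$ the elements that lie in another set heavy for $Z$. This deletes at most $2q^3D^2\cdot4\lambda/B=\lambda/(q^2D)$ elements, which is at most a $1/q$ fraction of $P\cap Z$. Let $C_P$ be the union of what remains, over the blocks for which $P$ is heavy. The sets $C_P$ are pairwise disjoint, and the heavy pairs contribute at most $(1-1/q)^{-2}\sum_P|C_P|^2$. Claim~\ref{cl:squares} now gives
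\[
 \opt\le\Big(\frac14+O(1/q)\Big)n\lambda .
\]
The gap between this bound and~\eqref{eq:yes} is $2-O(1/q)$, which exceeds $2-k^{-\beta}$ for large $k$.
\end{proof}

\subsection{Windows that are part of the input}

Let $\den_j(G)$ be the maximum of $|E[S]|/|S|$ over nonempty sets $S$ of at most $j$ vertices. A single clique adds little to the value of an ordering, so we overlay many random copies of the input graph.

\begin{lemma}\label{lem:overlay}
Given an unweighted graph $G$ on $n$ vertices and $2\le k\le n$, one can construct in randomized polynomial time a weighted graph $G'$ on $N=n^{O(1)}$ vertices with the following properties, for any discount function with window $k$ that satisfies~\eqref{eq:broad}:
\begin{enumerate}
 \item with probability at least $0.98$, $\opt(G')\le 8N\den_{2k}(G)$;
 \item if $G$ has a $k$-clique, then with probability at least $0.98$, $\opt(G')\ge Nk/3200$.
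\end{enumerate}
\end{lemma}

\begin{proof}
Let $M=(100n^3)^4$ and $N=200kM$. Choose independent uniformly random injections $g_1,\dots,g_M:V\to[N]$. The graph $G'$ has vertex set $[N]$, and each $j\in[M]$ and $uv\in E$ add one unit of weight between $g_j(u)$ and $g_j(v)$.

For a set $Z\subseteq[N]$ of size $2k$, let $Z_j=g_j^{-1}(Z)$. Suppose that $\sum_{j:|Z_j|\ge2}|Z_j|>8k$. Then there are $4k$ indices $j$ that together give at least $8k$ pairs $(j,v)$ with $g_j(v)\in Z$. Any $8k$ specified pairs all land in $Z$ with probability at most $(2k/N)^{8k}$. So the probability that this happens for some $Z$ is at most
\[
 N^{2k}M^{4k}(4kn)^{8k}(2k/N)^{8k}\le\big(8k^2nN^{-1/4}\big)^{8k}\le0.08^{8k}<0.02 .
\]
Otherwise, every set of $2k$ vertices of $G'$ spans weight at most $8k\den_{2k}(G)$. Split any ordering into $N/k$ consecutive groups of $k$ vertices. Every realized edge lies in the union of two neighboring groups, which gives the first property.

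Let $K$ be a $k$-clique of $G$. Call a vertex of $g_j(K)$ \emph{private} if it lies in no other $g_{j'}(K)$. A given edge of $g_j(K)$ has a non-private endpoint with probability at most $2kM/N=0.01$. By Markov's inequality, with probability at least $0.98$ at least half of the $M\binom k2$ clique edges have two private endpoints. Place the private vertices of each $g_j(K)$ consecutively. In a run of at most $k$ positions the average distance of a pair is at most $(k+1)/3\le k/2$, so by~\eqref{eq:broad} the average discount is at least $1/2$. The value is therefore at least $\frac14M\binom k2\ge Mk^2/16=Nk/3200$.
\end{proof}

We apply the lemma under two hypotheses. The \emph{Strongish Planted Clique Hypothesis} (SPCH)~\cite{MRS21} states that, for some $\nu\in(0,1/2)$, no randomized $m^{o(\log m)}$ time algorithm distinguishes the random graph $\mathcal G(m,1/2)$ from the same graph with a planted clique of size $\lceil m^\nu\rceil$, with success probability at least $2/3$ in each case. The \emph{randomized Almost-Exponential Time Hypothesis} (Almost-ETH) states that for no $\gamma>0$ does a randomized algorithm decide 3SAT on $m$ variables in $O(2^{m^{1-\gamma}})$ time. Its deterministic form was proposed in~\cite{Man26} after the refutation of the ETH.

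\begin{theorem}\label{thm:input}
Suppose that $k$ is part of the input. The following hold for the step discount and for the linear discount.
\begin{enumerate}
 \item Assume SPCH. Let $r(k)\le k$ and $g(k)$ be computable functions with $r(k)\to\infty$. Then \prob{Ext-TSP} has no $\frac k{r(k)}$-approximation running in $g(k)n^{o(r(k))}$ time.
 \item Assume randomized Almost-ETH. Then for no $\epsilon\in(0,1)$ does \prob{Ext-TSP} have a polynomial time $2^{(\log n)^{1-\epsilon}}$-approximation.
\end{enumerate}
\end{theorem}

\begin{proof}
For the first part we use Lemmas 4 and 5 of~\cite{MRS21}, which say the following. Suppose that $h\ge j\ge20$ are integers with $jh\le m^{0.99\nu}$, and let $n=\lceil10j\,m^{(1-\nu)h}\rceil$. The randomized graph product maps an $m$-vertex graph $G_0$ to an $n$-vertex graph $G$, in time polynomial in $m$ and $n$. If $G_0$ has a clique of size $\lceil m^\nu\rceil$, then $G$ has a $j$-clique with probability at least $0.9$. If $G_0\sim\mathcal G(m,1/2)$, then $\den_j(G)\le10^7\log m/(h\nu^2)$ with probability at least $0.9$.

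Let $k=k(m)$ tend to infinity slowly enough that $g(k)\le m$ and $k\le(\log m)^{1/3}$. Put $r=r(k)$, $j=2k$ and $h=\lceil10^{12}\log m/(\nu^2r)\rceil$. The conditions above hold for large $m$. Apply Lemma~\ref{lem:overlay} to $G$ and $k$. In the planted case, a $(k/r)$-approximate ordering of $G'$ has value at least $Nr/3200$. In the random case, every ordering has value at most $8Nr/10^5$, which is smaller. Each statement holds with probability at least $0.88$, so the approximation algorithm distinguishes the two cases. Since $N=m^{O(\log m/r)}$ and $r\to\infty$, the total time is $N^{O(1)}+g(k)N^{o(r)}=m^{o(\log m)}$. This contradicts SPCH.

For the second part, let $\gamma=2^{-(\log n)^{1-\epsilon/2}}$. By~\cite[Theorem 1]{Man26}, under Almost-ETH no polynomial time algorithm distinguishes $n$-vertex graphs with a $k$-clique from those in which every $k$ vertices span at most $\gamma\binom k2$ edges. The proof is a deterministic reduction from 3SAT, so the randomized hypothesis excludes randomized algorithms.

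In the second case, a set of $s\le k$ vertices spans at most $\frac12\min\{s^2,\gamma k^2\}\le\sqrt\gamma\,ks$ edges. By averaging, a set of $s\in(k,2k]$ vertices spans at most $\gamma\binom s2\le\gamma ks$ edges. Thus $\den_{2k}(G)\le\sqrt\gamma\,k$, and Lemma~\ref{lem:overlay} gives a gap of $\gamma^{-1/2}/25600$. As $\log N=O(\log n)$, this exceeds $2^{(\log N)^{1-\epsilon}}$ for large $n$.
\end{proof}

\section{Approximation algorithms for general graphs}

Most of this section is devoted to the following theorem. In Section~\ref{sec:shrink} we derive the full trade-off from it.

\begin{theorem}\label{thm:below2}
There is an absolute constant $\alpha>0$ such that \prob{Ext-TSP} has a deterministic $(2-\alpha/k^2)$-approximation running in $2^{O(k^2)}n^{k+O(1)}$ time.
\end{theorem}

The algorithm fractionally packs vertex sequences of length about $2\ell$, and then lets each vertex choose one of its sequences. Cutting an ordering sharply into such sequences can lose a $\Theta(k/\ell)$ fraction of its value. We let each sequence fade out towards its ends instead, which reduces the loss to $O(k^2/\ell^2)$. Rounding loses a factor of $2$, but it loses less when the fractional solution is concentrated on few sequences. By thinning the solution we recover an $\Omega(1/\ell)$ fraction. This gain exceeds the loss once $\ell$ is a large multiple of $k^2$.

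Throughout, $\ell\ge5k$ is an integer, $\delta\in[0,1/16]$ is rational, and
\[
 L=2\ell-1,\qquad \kappa=3k^2/\ell^2\le 3/25 .
\]
We may assume $n\ge L$: adding isolated vertices does not change $\opt$, and deleting them from an ordering does not decrease its value.

\subsection{A tapered linear program}

For $i\in\mathbb Z$, let $\psi_i=(1-|i-\ell|/\ell)_+$ and $\phi_i=\psi_i^2$. These numbers are positive exactly for $i\in[L]$. Define
\[
 h_{ij}=\frac{\phi_i\phi_j}{\phi_i+\phi_j},
\]
with $h_{ij}=0$ when $\phi_i=\phi_j=0$.

A \emph{string} is a sequence $\sigma=(\sigma_1,\dots,\sigma_L)$ of distinct vertices. Put $\phi_\sigma(\sigma_i)=\phi_i$, and $\phi_\sigma(v)=0$ for $v\notin\sigma$. For an edge $e=\sigma_i\sigma_j$, put $w_\sigma(e)=f(|i-j|)w(e)$ and $t_\sigma(e)=h_{ij}$. Both quantities are zero for the other edges. Let
\[
 c_\sigma=\sum_e w_\sigma(e)t_\sigma(e),\qquad s_\sigma=\sum_e w_\sigma(e)t_\sigma(e)^2 .
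\]
Our linear program has one variable for each string:
\[
 \lp=\max\Big\{\sum_\sigma y_\sigma(c_\sigma+\delta s_\sigma)\ :\ \sum_\sigma y_\sigma\phi_\sigma(v)\le1\ \ \forall v\in V,\quad y\ge0\Big\}.
\]

\begin{lemma}\label{lem:lp}
We have $\lp\ge\frac12(1-\kappa)(1+\delta/7)\,\opt$. An optimal solution with support of polynomial size can be computed in $2^{O(\ell)}n^{k+O(1)}$ time.
\end{lemma}

\begin{proof}
Let $\Phi=\sum_i\phi_i=(2\ell^2+1)/(3\ell)\ge2\ell/3$. Since $(\psi_i+\psi_j)^2\le2(\phi_i+\phi_j)$, whenever $\phi_i+\phi_j>0$ we have
\[
 h_{ij}=\frac{\phi_i+\phi_j}4-\frac{(\phi_i-\phi_j)^2}{4(\phi_i+\phi_j)}
 \ge\frac{\phi_i+\phi_j}4-\frac{(\psi_i-\psi_j)^2}2 .
\]
The lower bound also holds when $\phi_i=\phi_j=0$. For $1\le d\le k$, the Cauchy--Schwarz inequality gives $\sum_i(\psi_i-\psi_{i+d})^2\le d^2\sum_i(\psi_i-\psi_{i+1})^2=2d^2/\ell$. Hence
\[
 \sum_ih_{i,i+d}\ge\frac\Phi2-\frac{k^2}\ell\ge\frac{(1-\kappa)\Phi}2 .
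\]
This sum has fewer than $2\ell$ nonzero terms, so
\[
 \sum_ih_{i,i+d}^2\ge\frac1{2\ell}\Big(\sum_ih_{i,i+d}\Big)^2\ge\frac{1-\kappa}6\sum_ih_{i,i+d}\ge\frac17\sum_ih_{i,i+d}.
\]

Close an optimal ordering into a cycle, and set $y_\sigma=1/\Phi$ for each of its $n$ runs of $L$ consecutive vertices. Every vertex occurs once in each position, so $y$ is feasible. An edge $e$ of length $d\le k$ in the ordering occurs at positions $(i,i+d)$ for every $i\in[L-d]$. It therefore contributes at least
\[
 \frac{f(d)w(e)}\Phi\sum_i\big(h_{i,i+d}+\delta h_{i,i+d}^2\big)\ge\frac12(1-\kappa)(1+\delta/7)f(d)w(e).
\]
Summing over the edges proves the bound on $\lp$.

The dual program has one variable $\pi_v\ge 0$ for each vertex. To separate over it, we must find a string that maximizes $c_\sigma+\delta s_\sigma-\sum_i\phi_i\pi_{\sigma_i}$. Each term of this expression depends on a single position or on two positions at most $k$ apart. We use color coding~\cite{AYZ95}. In $2^{O(L)}n^{O(1)}$ time one can construct a family of colorings $V\to[L]$ such that every set of $L$ vertices receives distinct colors in at least one of them~\cite{NSS95}. For each coloring, dynamic programming over prefixes finds the best string with distinct colors. A state records the set of colors used, which determines the length of the prefix, and the last $k$ vertices (or all of them, if there are fewer). There are $2^{O(L)}n^k$ states, each with at most $n$ transitions.

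With this separation routine, the ellipsoid method solves the dual and returns an optimal primal solution supported on the polynomially many strings that were generated~\cite{GLS88}.
\end{proof}

Fix such a solution $y$ and let $\mathcal S$ be its support. We drop the strings with $s_\sigma=0$, which contribute nothing. For $\sigma\in\mathcal S$, compute a nonnegative rational vector $a_\sigma\in\mathbb R^V$ with
\[
 \sum_{e\ni v}w_\sigma(e)t_\sigma(e)^2\ \le\ a_\sigma(v)^2\ \le\ (1+\kappa)\sum_{e\ni v}w_\sigma(e)t_\sigma(e)^2 .
\]
The factor $1+\kappa$ only serves to avoid irrational numbers. The vector $a_\sigma$ vanishes outside $\sigma$. For an edge $e=uv$ inside $\sigma$ we have $1/t_\sigma(e)=1/\phi_\sigma(u)+1/\phi_\sigma(v)$. Writing $\|\cdot\|$ for the Euclidean norm, we get
\begin{equation}\label{eq:a}
 \|a_\sigma\|^2\ge2s_\sigma,\qquad \sum_{v\in\sigma}\frac{a_\sigma(v)^2}{\phi_\sigma(v)}\le(1+\kappa)c_\sigma .
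\end{equation}

\subsection{Rounding}

The rounding applies to every nonnegative vector $x\in\mathbb R^{\mathcal S}$, whether or not it is feasible for the linear program. Its guarantee is the quadratic function
\[
 Q(x)=2\sum_\sigma x_\sigma c_\sigma-\Big\|\sum_\sigma x_\sigma a_\sigma\Big\|^2+\sum_\sigma x_\sigma^2s_\sigma .
\]
The last term rewards concentrated solutions.

\begin{lemma}\label{lem:round}
Given a rational vector $x\ge0$, an ordering of value at least $Q(x)-\kappa\,\opt$ can be found in deterministic polynomial time.
\end{lemma}

\begin{proof}
Ignore the strings with $x_\sigma=0$. Let $A=\sum_\sigma x_\sigma a_\sigma$. For each $v$ with $A(v)>0$, put $p_\sigma(v)=x_\sigma a_\sigma(v)/A(v)$, so that $\sum_\sigma p_\sigma(v)=1$. Draw independent exponential random variables $T_\sigma$ of rate $1$. Vertex $v$ chooses the string that minimizes $T_\sigma/p_\sigma(v)$, among those with $p_\sigma(v)>0$.

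For each $\sigma$, list the vertices that chose it in the order in which they occur in $\sigma$. Concatenate these lists and append the remaining vertices. Two vertices that chose $\sigma$ are no farther apart than they are in $\sigma$. So the value of the ordering is at least
\[
 F=\sum_\sigma\ \sum_{\substack{e=uv\\ u,v\text{ chose }\sigma}}w_\sigma(e).
\]

Let $e=uv$ have $w_\sigma(e)>0$. Then $p_\sigma(u)$ and $p_\sigma(v)$ are positive. Conditioning on $T_\sigma$ shows that both endpoints choose $\sigma$ with probability
\[
 \bigg(1+\sum_{\tau\ne\sigma}\max\Big\{\frac{p_\tau(u)}{p_\sigma(u)},\frac{p_\tau(v)}{p_\sigma(v)}\Big\}\bigg)^{-1}
 \ge\bigg(\frac1{p_\sigma(u)}+\frac1{p_\sigma(v)}-1\bigg)^{-1}.
\]
For $z>0$ and any real $t$ we have $1/z\ge2t-t^2z$. Apply this with $t=x_\sigma t_\sigma(e)$, multiply by $w_\sigma(e)$, and sum:
\[
 \Ex[F]\ge2\sum_\sigma x_\sigma c_\sigma+\sum_\sigma x_\sigma^2s_\sigma-\sum_v\ \sum_{\sigma:\,a_\sigma(v)>0}\frac{x_\sigma^2a_\sigma(v)^2}{p_\sigma(v)} .
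\]
The last inner sum equals $A(v)\sum_\sigma x_\sigma a_\sigma(v)=A(v)^2$. Thus $\Ex[F]\ge Q(x)$.

To derandomize, split $(0,\infty)$ into $m=\lceil n|\mathcal S|^2/\kappa\rceil$ intervals of equal probability and fix a rational point in each. Replace every $T_\sigma$ by the point of its interval, and break ties by a fixed order of the strings. Consider a vertex and two strings $\sigma,\tau$ that it may choose. Its preference between them can change only if $(T_\sigma,T_\tau)$ lies in a cell of the $m\times m$ grid that meets a certain line of positive slope. There are at most $2m$ such cells. So, except with probability $n|\mathcal S|^2/m\le\kappa$, no choice changes. Since $0\le F\le\opt$ always holds, the new expectation is at least $Q(x)-\kappa\,\opt$.

Now fix the discrete variables one at a time by the method of conditional expectations. These expectations are computable in polynomial time: given also the value of $T_\sigma$, the probability that $u$ and $v$ both choose $\sigma$ is a product over the other strings.
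\end{proof}

\subsection{Thinning the solution}

The linear program is paid $\delta y_\sigma s_\sigma$, while the rounding pays $x_\sigma^2s_\sigma$. The second is smaller when a coordinate is small. The next lemma removes strings until this shortfall is of second order in $\delta$.

\begin{lemma}\label{lem:thin}
A rational vector $x\ge0$ with $Q(x)\ge(1-\kappa-36\ell\delta^2)\,\lp$ can be computed from $y$ in polynomial time.
\end{lemma}

\begin{proof}
Let $C=\sum_\sigma y_\sigma c_\sigma\le\lp$ and $R=\sum_\sigma y_\sigma a_\sigma$. Define the vector $b_\sigma$ by $b_\sigma(v)=(a_\sigma(v)-R(v))_+$.

\begin{claim}\label{cl:slack}
$\|R\|^2+\sum_\sigma y_\sigma\|b_\sigma\|^2\le(1+\kappa)C$.
\end{claim}

Fix a vertex $v$. Using first $\phi_\sigma(v)\le1$ and then the constraint of the linear program at $v$, we get
\[
 \sum_\sigma y_\sigma b_\sigma(v)^2
 \le\sum_{\sigma\ni v}y_\sigma\frac{\big(a_\sigma(v)-\phi_\sigma(v)R(v)\big)^2}{\phi_\sigma(v)}
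 \le\sum_{\sigma\ni v}y_\sigma\frac{a_\sigma(v)^2}{\phi_\sigma(v)}-R(v)^2 .
\]
Summing over $v$ and applying~\eqref{eq:a} proves the claim.

Call $\sigma$ \emph{good} if $\|b_\sigma\|^2\le s_\sigma/16$. The vector $R$ and the set of good strings stay fixed from here on. We use the potential
\[
 \Psi(x)=2\sum_\sigma x_\sigma c_\sigma-\Big\|\sum_\sigma x_\sigma a_\sigma\Big\|^2+\frac12\sum_\sigma x_\sigma^2s_\sigma+\delta\sum_{\sigma\text{ good}}x_\sigma s_\sigma .
\]
A string that is not good has $\delta s_\sigma\le16\delta\|b_\sigma\|^2\le\|b_\sigma\|^2$. So Claim~\ref{cl:slack} gives
\begin{equation}\label{eq:start}
 \Psi(y)\ge2C+\delta\sum_\sigma y_\sigma s_\sigma-\|R\|^2-\sum_\sigma y_\sigma\|b_\sigma\|^2\ge(1-\kappa)\,\lp .
\end{equation}

The quadratic part of $\Psi$ is $-x^{\mathsf T}Wx$, where $W$ is the Gram matrix of the vectors $a_\sigma$ minus the diagonal matrix with entries $s_\sigma/2$. By~\eqref{eq:a}, $W$ has nonnegative entries and a positive diagonal.

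Start from $x=y$ and repeat the following step while the principal submatrix of $W$ on the support of $x$ is not positive definite. Use Gaussian elimination to find an integer vector $z\ne0$, supported within the support of $x$, with $z^{\mathsf T}Wz\le0$. Such a vector must have entries of both signs. The line through $x$ in direction $z$ therefore meets the nonnegative orthant in a bounded segment, and both endpoints have smaller support than $x$. Since $\Psi$ is convex on this line, one endpoint has potential at least $\Psi(x)$. Move to that endpoint.

There are at most $|\mathcal S|$ steps. Each $z$ depends only on a submatrix of $W$, and each step multiplies the common denominator of $x$ by one entry of $z$, so all numbers have polynomial length. Let $x$ be the final vector, and let $J$ be the set of good strings in its support.

\begin{claim}\label{cl:few}
$\sum_{\sigma\in J}s_\sigma\le32L\|R\|^2$.
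\end{claim}

Put $u_\sigma=a_\sigma/\sqrt{s_\sigma}$. The stopping condition implies that
\begin{equation}\label{eq:indep}
 \Big\|\sum_{\sigma\in J}z_\sigma u_\sigma\Big\|^2\ge\frac12\|z\|^2\qquad\text{for all } z\in\mathbb R^J .
\end{equation}
For $\theta>0$, let
\[
 J_\theta=\{\sigma\in J:s_\sigma\ge\theta\},\qquad V_\theta=\{v\in V:16L\,R(v)^2\ge\theta\}.
\]
For $\sigma\in J_\theta$, let $u'_\sigma$ be the restriction of $u_\sigma$ to $V\setminus V_\theta$. The vector $a_\sigma$ has at most $L$ nonzero entries and satisfies $a_\sigma\le b_\sigma+R$. Outside $V_\theta$ we have $R(v)^2<s_\sigma/(16L)$. As $\sigma$ is good, the triangle inequality gives $\|u'_\sigma\|\le\frac14+\frac14$. So the Gram matrix of $(u'_\sigma)_{\sigma\in J_\theta}$ has trace at most $|J_\theta|/4$.

On the other hand, the vectors $z\in\mathbb R^{J_\theta}$ for which $\sum_\sigma z_\sigma u_\sigma$ vanishes on $V_\theta$ form a subspace of dimension at least $|J_\theta|-|V_\theta|$. By~\eqref{eq:indep}, the quadratic form of the same Gram matrix is at least $\|z\|^2/2$ on this subspace. The matrix is positive semidefinite, so its trace is at least $(|J_\theta|-|V_\theta|)/2$.

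The two bounds give $|J_\theta|\le2|V_\theta|$. Integrating over $\theta\in(0,\infty)$ proves Claim~\ref{cl:few}.

Finally, $\frac12x_\sigma^2-\delta x_\sigma\ge-\delta^2/2$, and so
\[
 Q(x)-\Psi(x)\ge-\frac{\delta^2}2\sum_{\sigma\in J}s_\sigma\ge-16L\delta^2(1+\kappa)\,\lp\ge-36\ell\delta^2\,\lp ,
\]
by Claims~\ref{cl:slack} and~\ref{cl:few}. Since $\Psi(x)\ge\Psi(y)$, the lemma follows from~\eqref{eq:start}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:below2}]
Take $\ell=10^6k^2$ and $\delta=1/(600\ell)$. Then $\kappa=0.0018\,\delta$ and $36\ell\delta^2=0.06\,\delta$. Solve the linear program, thin the solution, and round it. By Lemmas~\ref{lem:lp}, \ref{lem:round} and~\ref{lem:thin}, the value $\algo$ of the resulting ordering satisfies
\begin{align*}
 2\,\algo&\ge\Big[(1-\kappa-0.06\,\delta)(1-\kappa)(1+\delta/7)-2\kappa\Big]\opt\\
 &\ge\Big[(1-0.07\,\delta)(1+\delta/7)-0.004\,\delta\Big]\opt\ \ge\ (1+\delta/20)\,\opt .
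\end{align*}
The ratio is at most $2/(1+\delta/20)\le2-\delta/20$, so $\alpha=10^{-11}$ works. The running time is dominated by Lemma~\ref{lem:lp}. Padding the graph to $L$ vertices costs a factor of at most $L^{k+O(1)}$, which is absorbed by $2^{O(k^2)}$.
\end{proof}

\subsection{Shrinking the window}\label{sec:shrink}

To make the running time independent of $k$, we run the algorithm with a shorter window. Let $f_j$ agree with $f$ on $[j]$ and be zero beyond $j$, and let $\opt_j$ be the optimal value under $f_j$.

\begin{lemma}\label{lem:shrink}
If $j$ and $q$ are positive integers with $jq\ge2k$, then $\opt_j\ge\opt/(2q)$.
\end{lemma}

\begin{proof}
Give each vertex one of $q$ colors, uniformly and independently. List the color classes one after another, each in the order induced by an optimal solution.

Consider an edge of length $d\le k$ in that solution. Its endpoints get the same color with probability $1/q$. Given this, the number of vertices of that color between them has expectation $(d-1)/q<j/2$. By Markov's inequality, this number is less than $j$ with probability at least $1/2$. In that case the new length of the edge is at most $\min\{j,d\}$, and its discount under $f_j$ is at least $f(d)$. The lemma follows by linearity of expectation.
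\end{proof}

\begin{theorem}\label{thm:main}
For every integer $r\ge1$, \prob{Ext-TSP} has a deterministic algorithm with approximation ratio $\max\{2-\alpha/k^2,\ k/r\}$ and running time $2^{O(r^2)}n^{O(r)}$. In particular, for every fixed $\epsilon>0$ it has a $\max\{2,\epsilon k\}$-approximation whose running time is polynomial and independent of $k$.
\end{theorem}

\begin{proof}
If $k\le16r$, apply Theorem~\ref{thm:below2}. Otherwise, let $j=16r$ and $q=\lceil k/(8r)\rceil\le k/(4r)$, and apply Theorem~\ref{thm:below2} with the discount $f_j$. Since $f\ge f_j$, Lemma~\ref{lem:shrink} shows that the resulting ordering has value at least
\[
 \frac{\opt_j}2\ge\frac{\opt}{4q}\ge\frac rk\,\opt .
\]
In both cases Theorem~\ref{thm:below2} is used with a window of at most $16r$, which gives the running time. For the last statement, take $r=\lceil1/\epsilon\rceil$.
\end{proof}

\section{Conclusions and open problems}

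For large fixed $k$, the best polynomial time ratio for \prob{Ext-TSP} is $2-k^{-\Theta(1)}$ unless $\mathrm P=\mathrm{NP}$. When $k$ is part of the input, the ratio $\max\{2,k/r\}$ can be achieved with exponent $O(r)$, and under SPCH this order of growth is optimal. We have not optimized the constants, and the algorithm as stated is not practical. The following questions remain open:
\begin{enumerate}
 \item At what rate does the best ratio for a fixed window approach $2$? Our results place the difference between $\alpha/k^2$ and $k^{-\beta}$.
 \item For small windows, such as $k=2$, is there a ratio substantially below $2$?
 \item Can the factor $2^{O(k^2)}$ in Theorem~\ref{thm:below2} be reduced to $2^{O(k)}$ while keeping the ratio below $2$?
\end{enumerate}

\end{document}
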